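# Convergence, Sampling Distributions, and Breakdown of Robust Locally Weighted Regression

Claude

*Autonomous unpublished manuscript*

Robust locally weighted regression (lowess) is defined by an iteration in which the fit at each point depends on the fits at its neighbors. We analyze this iteration with its usual ingredients: local lines, tricube weights, and the bisquare with a cutoff of six median absolute residuals. Suppose that the design is regular, the smoothing bias tends to zero, and the errors are independent with a common symmetric distribution that has positive density at its quartiles. Then, with probability tending to one, the iteration converges geometrically from any uniformly consistent start. This includes the usual least squares start under a moment condition. The limit is asymptotically a resolvent of the nonrobust smoother applied to pseudo-observations. Under further rate and tail conditions we obtain limiting distributions, consistent standard errors, and the number of iterations needed for long-tailed errors, which grows like log *n*. For equally spaced abscissas, three outliers defeat any number of iterations if the span is below one-half, while for a fixed span above one-half the iteration removes a positive fraction of outliers.

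KEY WORDS: Lowess; Iterated weighted least squares; Equivalent kernel; Standard errors; Long-tailed errors; Breakdown.

## 1. INTRODUCTION

Suppose a scatterplot is made by adding normal errors to a smooth curve at $n$ equally spaced abscissas, and is smoothed by the robust locally weighted regression of Cleveland (1979) with neighborhoods of about $n^{4/5}$ points. There are no outliers, so one might expect the robustness iterations to leave the bias alone. In large samples they raise it, at interior points, by about 29 percent.

Now give the errors a $t$ distribution with two degrees of freedom. The largest error of the nonrobust smooth is roughly $n^{-3/10}$. After the recommended two iterations it is still roughly $n^{-3/10}$. If the iterations are continued, they converge and the error falls to roughly $n^{-2/5}$.

In this article we shall derive these facts from an expansion that holds for all iterations simultaneously. Cleveland gave distribution theory for the nonrobust fit. For the robust fit he chose the number of iterations by experiment, and he proposed a standard error whose properties he left open.

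Later theory for robust local fitting has dealt mainly with local M-estimates (Härdle and Gasser 1984; Tsybakov 1986; Fan, Hu, and Truong 1994) and their one-step versions (Fan and Jiang 2000). These solve a separate problem in each neighborhood. Lowess gives each observation one robustness weight, computed from the fit at its own abscissa, and so ties all of the neighborhoods together. We know of no limit theory for the coupled procedure; Shulman (2025) remarks on the difficulty of analyzing even its bias.

Three earlier ideas enter our treatment. Representing a robust smoother as a linear smoother of pseudo-observations is familiar for splines (Cox 1983), and pseudo-values are used for approximate inference in local regression by Cleveland, Grosse, and Shyu (1992). He and Portnoy (1992) showed that a reweighting step in linear regression keeps the rate of the initial estimate. Johansen and Nielsen (2013) treated repeated reweighting in linear regression as a stochastic fixed-point recursion. In our problem the coefficient in the recursion is a smoothing operator, which has negative weights near the ends of the plot and is not a contraction. The central step is a bound on its powers.

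We shall first describe the procedure and state the main theorem, and then give examples. Next we prove that repeated smoothing is stable and that the iterations converge. Sampling distributions and standard errors follow. The last section treats the choice of the number of iterations and of the span.

## 2. ROBUST LOCALLY WEIGHTED REGRESSION AND ITS LIMIT

### 2.1 The Procedure

Let $W(v)=(1-|v|^3)_+^3$ and $B(v)=(1-v^2)_+^2$. The data are $(x_k,y_k)$, with $x_1\le\dots\le x_n$. Choose an integer $r\le n$ and call $f=r/n$ the span. Let $h(x)$ be the $r$th smallest of the distances $|x_k-x|$, so that $h$ has Lipschitz constant 1. Put $w_k(x)=W((x_k-x)/h(x))$.

Fit a line by least squares with weights $w_k(x)$, and write its value at $x$ as
$$Ry(x)=\sum_k r_k(x)y_k .$$
We apply $R$ to a function by applying it to the values at the $x_k$, so powers of $R$ are defined. The procedure is as follows.

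1. Take a starting fit $\hat g_0$. The usual choice is the least squares start $\hat g_0=Ry$.
2. Given $\hat g_t$, let $e_k=y_k-\hat g_t(x_k)$, let $s_t$ be the median of the $|e_k|$, and put $\delta_k=B(e_k/6s_t)$.
3. Let $\hat g_{t+1}(x)$ be the value at $x$ of the line fitted with weights $\delta_kw_k(x)$. Return to step 2.

Three degenerate cases matter only in Section 7.2. If $s_t=0$, then $\delta_k$ is 1 for zero residuals and 0 for the others. If only one abscissa has positive weight, a constant is fitted. If none has, the fitted value at $x_i$ is $y_i$.

### 2.2 Assumptions

Except in Section 7.2, we suppose that $y_k=g(x_k)+\epsilon_k$, that $n\to\infty$, and that the following conditions hold.

**(D)** The $x_k$ are nonrandom points of $[0,1]$, and $r/\log n\to\infty$. There is a continuous positive density $p$ on $[0,1]$ such that, uniformly over subintervals $I$ of length at most $f$,
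$$\#\{k:x_k\in I\}=n\int_Ip+o(r).$$
Either $f\to0$ or $p\equiv1$.

**(E)** The $\epsilon_k$ are independent copies of a variable $\epsilon$ that is symmetric about 0. The distribution function of $|\epsilon|$ has a positive derivative at its median $\sigma>0$.

**(G)** The function $g$, which may depend on $n$, has two continuous derivatives, $\|g'\|_\infty$ is bounded, and $b=f^2\|g''\|_\infty\to0$.

Condition (E) requires neither moments nor unimodality. Define
$$U=\frac{\epsilon}{6\sigma},\qquad \psi(y)=yB\Big(\frac y{6\sigma}\Big),\qquad a=EB(U),\qquad \rho=1-\frac{E\psi'(\epsilon)}{a},$$
and put $\tau=(\log n/r)^{1/2}$ and $\omega=\tau+b$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $x$, or the data. They do not depend on $t$ unless $t$ is said to be fixed.

### 2.3 The Limit

The rough idea is this. If the current fit is too high at $x_k$ by a small amount $u_k$, the robustness weight there favors positive errors, and the weighted mean error is about $\rho u_k$. The next fit smooths these weighted errors. Thus the errors $u_t=\hat g_t-g$ should satisfy
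$$u_{t+1}\approx\zeta+\rho Ru_t,\qquad \zeta=a^{-1}R\psi(\epsilon)+Rg-g. \tag{2.1}$$
Solving this recursion leads to
$$A_t=a^{-1}\sum_{j=1}^{t}\rho^{j-1}R^j,\qquad D_t=\rho^tR^{t+1},\qquad \beta_t=\sum_{j=0}^{t}(\rho R)^j(Rg-g).$$
We allow $t=\infty$, with $D_\infty=0$.

**Theorem 1:** Assume (D), (E), and (G). Then $0<\rho<.97$. Fix $\kappa\in(\rho,1)$. There are constants $\eta>0$ and $C$ such that, with probability tending to 1, the iteration has a fixed point $\hat g_\infty$ with the following properties.

(a) For every start with $\max_k|\hat g_0(x_k)-g(x_k)|\le\eta$ and every $t\ge1$,
$$\|\hat g_t-\hat g_\infty\|_\infty\le C\kappa^t .$$

(b) Let $y_k^*=g(x_k)+\psi(\epsilon_k)/E\psi'(\epsilon)$. Then
$$\big\|\hat g_\infty-(1-\rho)(I-\rho R)^{-1}Ry^*\big\|_\infty\le C\omega^2. \tag{2.2}$$

(c) Suppose also that $E|\epsilon|^m<\infty$ for some $m>1$ and that $\nu=r^{-1}n^{1/m}\log n\to0$. Then the least squares start satisfies the condition in (a), and from this start, for all $t\ge0$ simultaneously,
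$$\big\|\hat g_t-g-\beta_t-A_t\psi(\epsilon)-D_t\epsilon\big\|_\infty\le C(\omega^2+\kappa^t\nu^2). \tag{2.3}$$

The suprema include the ends of the interval. The proof is in Sections 3.3, 4, and 5. We make no claim for asymmetric errors, or for the least squares start when the moment condition fails.

## 3. EXAMPLES

### 3.1 Normal Errors

Since $\psi'(\epsilon)=B(U)+UB'(U)$, we have
$$a\rho=-E\,UB'(U)=4E\,U^2(1-U^2)_+ . \tag{3.1}$$
For normal errors this gives $\rho\approx.224$. Section 6 shows that the interior bias of $\hat g_\infty$ is that of $Ry$ multiplied by $1/(1-\rho)\approx1.29$. After two iterations the untransformed errors still enter (2.3), with total coefficient $\rho^2\approx.05$.

### 3.2 Cauchy Errors

Here $\rho\approx.25$. Part (c) does not apply, but a different start works for this and every other distribution satisfying (E). Let $\hat g_0(x_k)$ be the average of the two quartiles of the ordinates of the $N=\min(r,\lceil n^{1/2}\rceil)$ nearest neighbors of $x_k$.

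By (D) and (G), the oscillation of $g$ over these neighborhoods tends to 0 uniformly. By (E), the quartiles of $\epsilon$ are unique and equal to $\pm\sigma$. Since $N/\log n\to\infty$, Hoeffding's inequality and a union bound show that all of the local quartiles of the errors converge to $\pm\sigma$ uniformly, in probability. Thus (a) and (b) apply to this start with no moment condition.

### 3.3 The Least Favorable Errors

By (3.1) and (E), $\rho>0$. Also $a(.97-\rho)=EG(U^2)$, where
$$G(v)=(1-v)_+(.97-4.97v).$$
With probability one-half, $U^2\le1/36$, and then $G(U^2)\ge G(1/36)>.808$. The minimum of $G$ is $-4/4.97>-.805$. Hence $EG(U^2)>0$, which proves that $\rho<.97$.

The multiplier 6 matters here. Replace it by 5, and put about half of the distribution of $|\epsilon|$ just below $\sigma$ and the rest near $U^2=3/5$. Then $E\psi'(\epsilon)$ is close to $(.768-.8)/2<0$, so $\rho>1$. Since $R$ reproduces constants, the linear recursion (2.1) is then unstable.

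## 4. STABILITY OF REPEATED SMOOTHING

Because $R$ has negative coefficients, the inequality $\rho<1$ does not by itself control (2.1). We shall show that the continuous version of $R$ preserves monotonicity. For kernel averages this property is equivalent to log-concavity of the kernel (Pinelis 2021). For local lines near an endpoint we need a property of the tricube function.

### 4.1 The Continuous Smoother

**Lemma 1:** For $0\le q<1$ let $m_j=\int_{-q}^1v^jW(v)\,dv$ and $d=m_0m_2-m_1^2$. Then $(1+q)^5m_1/d$ is a decreasing function of $q$.

*Proof:* We have $m_1=\int_q^1vW(v)\,dv>0$ and $m_1'=-qW(q)$. Also
$$\frac{d'}{d}=W(q)\,\frac{m_2+2qm_1+q^2m_0}{d}=W(q)\max_P\frac{P(-q)^2}{\int_{-q}^1P^2W},$$
where the maximum is over nonzero polynomials of degree at most 1. We must show that
$$\frac{qW(q)}{m_1}+\frac{d'}d>\frac5{1+q}. \tag{4.1}$$

Suppose $q\ge1/2$. Then $m_1\le q^{-1}\int_q^1v^2W=(1-q^3)^4/(12q)$. The first term of (4.1) is therefore at least $12q^2/(1-q^3)\ge24/7$, while the right side is at most $10/3$.

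Suppose $q\le1/2$, and put $y=q+1/2$. The integrals of $W$, $vW$, and $v^2W$ over $[0,1]$ are $81/140$, $81/440$, and $1/12$. Thus $1/m_1>5.4$. For $P(v)=1/2-v$, using $W\le1$ on $[-q,0]$ and $y^3\ge1/8$,
$$\int_{-q}^1P^2W\le\frac{y^3}3-\frac1{24}+\frac{81}{560}-\frac{81}{440}+\frac1{12}<\frac{y^3}{3}+.0023<\frac{y^3}{2.8}.$$
The left side of (4.1) is consequently at least
$$W(q)\,(5.4y+2.8/y-2.7)\ge W(q)\,(2\sqrt{15.12}-2.7)>5W(q).$$
The function $(1+q)W(q)$ is log-concave and equals 1 at $q=0$ and $1029/1024$ at $q=1/2$. So $W(q)\ge1/(1+q)$ on this range, and (4.1) follows. ∎

For $L\ge1$ and $x\in[0,L]$, let $H(x)=\max\{1/2,\,1-x,\,1-L+x\}$. This is the radius of the neighborhood of $x$ that has length 1 within $[0,L]$. Let $\mathcal Ru(x)$ be the value at $x$ of the line $\ell$ that minimizes
$$\int_0^LW\Big(\frac{z-x}{H(x)}\Big)\{u(z)-\ell(z)\}^2\,dz .$$

**Theorem 2:** If $u$ is nondecreasing on $[0,L]$, so is $\mathcal Ru$. There is an absolute constant $C$ such that, for all Lipschitz $u$ and all $j$,
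$$\|\mathcal R^ju\|_\infty\le\|u\|_\infty+Cj\operatorname{Lip}(u). \tag{4.2}$$

*Proof:* The function $\mathcal Ru$ is continuous, and on $[1/2,L-1/2]$ it is a convolution of $u$ with a nonnegative kernel. By reflection it remains to prove monotonicity for $0<x<1/2$.

There $H=1-x$ and the neighborhood is $[0,1]$. Write $v=(z-x)/H$, $w=W(v)$, $S=\int w\,dz$, and $\mu=S^{-1}\int zw\,dz$. The kernel of $\mathcal R$ is
$$k(x,z)=w\{S^{-1}-\gamma(z-\mu)\},\qquad \gamma=\frac{\mu-x}{\int w(z-\mu)^2dz}.$$
With $q=x/H$, a change of variables gives $\gamma/H^3=(1+q)^5m_1/d$. Using primes for derivatives in $x$, we conclude from Lemma 1 that
$$\gamma>0,\qquad -\gamma'\ge3\gamma/H. \tag{4.3}$$

Next let
$$\varphi(z)=\frac{\partial\log w}{\partial x}=\frac{9v|v|(1-v)}{H(1-|v|^3)} .$$
For $v\ge0$, $H\varphi=9v^2/(1+v+v^2)$. For $v<0$, $H\varphi=-9v^2(1+|v|)/(1-|v|^3)$. Hence $\varphi$ increases with $z$ and is at most $3/H$. It follows that $\mu'\ge0$, since $\mu'$ is the covariance of $z$ and $\varphi$ under the density $w/S$. By (4.3), the function $P(z)=-\gamma'-\gamma\varphi(z)$ is nonnegative and nonincreasing. Now
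$$\frac{\partial k}{\partial x}=\frac wS\Big\{\varphi(z)-\frac{S'}S\Big\}+w\{P(z)(z-\mu)+\gamma\mu'\}.$$

The two terms are the derivatives of $w/S$ and $-\gamma w(z-\mu)$, so each integrates to 0. The first expression in braces is increasing in $z$. The second is nondecreasing for $z<\mu$ and nonnegative for $z\ge\mu$. Thus for each term there is a point $z_0$ such that the term is nonpositive to its left and nonnegative to its right. Integrating each term against $u(z)-u(z_0)$ gives $(\mathcal Ru)'(x)\ge0$.

To prove (4.2), apply this result to $z\operatorname{Lip}(u)\pm u(z)$. Since $\mathcal R$ reproduces lines, $\operatorname{Lip}(\mathcal Ru)\le\operatorname{Lip}(u)$. The kernel is bounded by an absolute constant, integrates to 1, and vanishes for $|z-x|>1$. Hence $\|\mathcal Ru-u\|_\infty\le C\operatorname{Lip}(u)$. Summing $j$ successive differences completes the proof. ∎

### 4.2 Finite Designs

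For Lipschitz functions on $[0,1]$, including vector and matrix functions, put
$$\|u\|=\|u\|_\infty+f\operatorname{Lip}(u).$$
This norm is complete and submultiplicative. Define
$$z_k(x)=\begin{pmatrix}1\\(x_k-x)/f\end{pmatrix},\qquad \gamma_k(x)=g(x_k)-g(x)-g'(x)(x_k-x),$$
and write $S[q](x)=r^{-1}\sum_kw_k(x)q_k(x)$ for a local sum. With $M_0=S[zz^T]$ and $e=(1,0)^T$,
$$Rq=e^TM_0^{-1}S[zq],\qquad Rg-g=e^TM_0^{-1}S[z\gamma].$$

Let $L=1/f$, and identify $[0,1]$ with $[0,L]$ through $\xi(x)=f^{-1}\int_0^xp$. By (D), uniformly for $|x'-x|=O(f)$,
$$\xi(x')-\xi(x)=p(x)(x'-x)/f+o(1).$$
Moreover, the measure with mass $1/r$ at each $\xi(x_k)$ differs from Lebesgue measure by $o(1)$, uniformly on subintervals of bounded length. Hence $p(x)h(x)/f=H(\xi(x))+o(1)$, and the normal equations for $R$ are Riemann approximations to those for $\mathcal R$, uniformly in $x$. It follows that $h/f$ and the eigenvalues of $M_0$ are bounded away from 0 and $\infty$, and that
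$$\sup_{\|u\|\le1}\|Ru-\mathcal Ru\|_\infty\to0. \tag{4.4}$$

For a vector $q$ let $[q]=r^{-1}\max_J|\sum_{k\in J}q_k|$, where $J$ runs over blocks of at most $r$ consecutive indices. Note that $[q]\le\|q\|_\infty$.

**Lemma 2:** Let $F_k$ be $z_k$, $z_kz_k^T$, or (if $b>0$) $z_k\gamma_k/b$. For large $n$, every vector $q$, and every Lipschitz $u$,
$$\big\|S[F_k\,q_k\,u(x_k)]\big\|\le C\,[q]\,\|u\| .$$

*Proof:* Fix an $x$ at which $h$ is differentiable. The quantities $w_kF_k$ and $f\,\partial(w_kF_k)/\partial x$ vanish outside a block of at most $r$ indices, whose abscissas lie within $Cf$ of $x$. Regarded as functions of $x_k$, they are bounded by $C$ and have Lipschitz constant at most $C/f$. This follows from the boundedness of $W'$, $W''$, and $h'$, and from $\partial\gamma_k/\partial x=-g''(x)(x_k-x)$. After multiplication by $u(x_k)$, their maximum and total variation over the block are at most $C\|u\|$. Summation by parts now bounds both the local sum and $f$ times its derivative. ∎

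In particular $\|M_0\|$ and $\|M_0^{-1}\|$ are bounded, and
$$\|Rq\|\le C[q],\qquad \|Rg-g\|\le Cb. \tag{4.5}$$

**Lemma 3:** For every $\lambda>1$ there is a $C$ such that, for all large $n$ and all $j\ge0$,
$$\|R^ju\|\le C\lambda^j\|u\|.$$

*Proof:* Write $R^j-\mathcal R^j=\sum_{i<j}\mathcal R^{j-1-i}(R-\mathcal R)R^i$. For fixed $j$, (4.4) and (4.5) show that $\|R^ju-\mathcal R^ju\|_\infty\to0$ uniformly for $\|u\|\le1$. By (4.2) and one more use of (4.5), the operator norm of $R^{j+1}$ is at most $C(j+1)+o(1)$, with $C$ independent of $j$. Choose $J$ with $CJ<\lambda^J$. For large $n$ the norm of $R^J$ is at most $\lambda^J$, and submultiplicativity gives the result. ∎

For $j\ge1$ let $R^j(x,k)$ be the coefficient of $q_k$ in $R^jq(x)$. These coefficients sum to 1 and vanish for $|x_k-x|>Cjf$. By Lemma 3 and (4.5),
$$\max_k|R^j(x,k)|\le C\lambda^j/r,\qquad \sum_k|R^j(x,k)|\le C\lambda^j. \tag{4.6}$$

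## 5. CONVERGENCE OF THE ITERATIONS

Let $U_k=\epsilon_k/6\sigma$, and consider the four sequences
$$B(U_k)-a,\qquad \psi(\epsilon_k),\qquad -U_kB'(U_k)-a\rho,\qquad U_k^2B'(U_k).$$
Each consists of bounded independent variables. All have mean 0, by the definition of $a$, by (3.1), and by symmetry. Let $\mathcal E$ be the event that each sequence $q$ satisfies $[q]\le C\tau$ and that the median of the $|\epsilon_k|$ is within $\tau$ of $\sigma$.

For suitable $C$, $P(\mathcal E)\to1$. For the sequences this follows from Hoeffding's inequality and a union bound over at most $n^2$ blocks. For the median it follows from (E), which makes its error $O_p(n^{-1/2})$.

Let $\Phi(u)$ be the error of the next fit when the current fit has errors $u_k$ at the $x_k$.

**Lemma 4:** There is an $\eta_0>0$ such that, on $\mathcal E$ and for large $n$, the following bounds hold whenever $\|u\|_\infty,\|v\|_\infty\le\eta_0$:
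$$\|\Phi(u)\|\le C(\|u\|_\infty+\omega), \tag{5.1}$$
$$\|\Phi(u)-\Phi(v)-\rho R(u-v)\|\le C(\|u\|_\infty+\|v\|_\infty+\omega)\,\|u-v\|, \tag{5.2}$$
$$\|\Phi(0)-\zeta\|\le C\omega^2. \tag{5.3}$$
In (5.1) $u$ may be any vector. In (5.2) $u$ and $v$ are Lipschitz functions.

*Proof:* Let $s(u)$ be the median of the $|\epsilon_k-u_k|$. Then $|s(u)-s(v)|\le\|u-v\|_\infty$ and $|s(0)-\sigma|\le\tau$. Put
$$\delta_k(u)=B\Big(\frac{\epsilon_k-u_k}{6s(u)}\Big),\qquad \chi_k(u)=\epsilon_k\delta_k(u).$$
A weighted linear fit reproduces the tangent to $g$ at $x$. Hence $\Phi(u)=e^TM(u)^{-1}N(u)$, where
$$M(u)=S[zz^T\delta(u)],\qquad N(u)=S[z\chi(u)]+S[z\gamma\,\delta(u)].$$

For real $(u,s)$ near $(0,\sigma)$, the functions $B((y-u)/6s)$ and $yB((y-u)/6s)$ vanish outside a fixed bounded range of $y$. Since $B'$ is Lipschitz, these functions and their first derivatives in $(u,s)$ are bounded and Lipschitz, uniformly in $y$. Thus $\delta_k(u)-B(U_k)$ and $\chi_k(u)-\psi(\epsilon_k)$ are $O(\|u\|_\infty+\tau)$, and $\delta_k(u)-\delta_k(v)=O(\|u-v\|_\infty)$. Lemma 2 gives, in the norm $\|\cdot\|$,
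$$\begin{gathered}M(u)=aM_0+O(\|u\|_\infty+\tau),\qquad N(u)=O(\|u\|_\infty+\omega),\\ M(u)-M(v)=O(\|u-v\|_\infty).\end{gathered} \tag{5.4}$$
For small $\eta_0$, therefore, $M(u)$ is invertible and $M(u)^{-1}=a^{-1}M_0^{-1}+O(\|u\|_\infty+\tau)$. This proves (5.1).

Let $\Delta=\|u\|_\infty+\|v\|_\infty+\omega$. By the mean value theorem,
$$\chi_k(u)-\chi_k(v)=-U_kB'(U_k)(u_k-v_k)-6U_k^2B'(U_k)\{s(u)-s(v)\}+O(\Delta\|u-v\|_\infty).$$
On $\mathcal E$, Lemma 2 allows us to replace the two random coefficients in a local sum by their means, $a\rho$ and 0, with error $O(\tau\|u-v\|)$. In particular, no differentiability of the median is needed. The term of $N$ involving $\gamma$ changes by $O(b\|u-v\|_\infty)$. So
$$N(u)-N(v)=a\rho\,S[z(u-v)]+O(\Delta\|u-v\|).$$
Substituting this and (5.4) in
$$\Phi(u)-\Phi(v)=e^TM(u)^{-1}\{N(u)-N(v)\}+e^T\{M(u)^{-1}-M(v)^{-1}\}N(v)$$
proves (5.2).

Finally,
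$$\chi_k(0)=\psi(\epsilon_k)-6U_k^2B'(U_k)\{s(0)-\sigma\}+O(\tau^2).$$
By Lemma 2, $N(0)=S[z\psi(\epsilon)]+aS[z\gamma]+O(\omega^2)$. The leading terms are $O(\omega)$, so multiplication by $M(0)^{-1}=a^{-1}M_0^{-1}+O(\tau)$ gives (5.3). ∎

*Proof of Theorem 1:* The bounds on $\rho$ were proved in Section 3.3. We work on $\mathcal E$. Choose $\kappa_1\in(\rho,\kappa)$ and define
$$\|u\|_*=\sup_{j\ge0}\kappa_1^{-j}\|(\rho R)^ju\|.$$
By Lemma 3, $\|u\|\le\|u\|_*\le C\|u\|$. Also $\|\rho Ru\|_*\le\kappa_1\|u\|_*$.

By (5.2) there is a fixed $\eta_1>0$ such that, for large $n$, $\Phi$ has Lipschitz constant at most $\kappa$ on the ball $\|u\|_*\le\eta_1$. Since $\|\Phi(0)\|_*\le C\omega\to0$, it maps the ball into itself. It therefore has a unique fixed point $u_\infty$ there, and $\|u_\infty\|\le C\omega$. Put $\hat g_\infty=g+u_\infty$. By (5.1), if $\eta$ is small, every start in (a) enters the ball in one step. This proves (a).

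By (5.2) and (5.3), for $u$ in the ball,
$$\Phi(u)=\zeta+\rho Ru+O(\|u\|^2+\omega^2). \tag{5.5}$$
The series for $(I-\rho R)^{-1}$ converges and has bounded norm. Hence $u_\infty=(I-\rho R)^{-1}\zeta+O(\omega^2)$. Because $E\psi'(\epsilon)=a(1-\rho)$, we have $(I-\rho R)g+\zeta=(1-\rho)Ry^*$. This proves (b).

For (c), let $T=n^{1/m}$. With probability tending to 1, no $|\epsilon_k|$ exceeds $T$. The errors truncated at $T$ have mean 0, and the variance of their sum over a block is at most $Cr\max(1,T^{2-m})\le C\max(r,T^2)$. Bernstein's inequality and a union bound give $[\epsilon]\le C(\tau+\nu)$ with probability tending to 1. By (4.5), $u_0=R\epsilon+Rg-g$ then has norm at most $C(\omega+\nu)$ and lies in the ball. Consequently
$$\|u_t-u_\infty\|\le C\kappa^t(\omega+\nu),\qquad \|u_t\|\le C(\omega+\kappa^t\nu). \tag{5.6}$$

The sequence $v_t=\beta_t+A_t\psi(\epsilon)+D_t\epsilon$ satisfies $v_0=u_0$ and $v_{t+1}=\zeta+\rho Rv_t$. By (5.5) and (5.6),
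$$\|u_{t+1}-v_{t+1}\|_*\le\kappa\|u_t-v_t\|_*+C(\omega^2+\kappa^{2t}\nu^2).$$
Summing this recursion gives (2.3). ∎

## 6. SAMPLING DISTRIBUTIONS AND STANDARD ERRORS

Write $A_t(x,k)$ and $D_t(x,k)$ for the coefficients of $A_t$ and $D_t$, and let
$$V_t(x)=\sum_kE\{A_t(x,k)\psi(\epsilon)+D_t(x,k)\epsilon\}^2 .$$
Define $\hat V_t(x)$ by replacing the error distribution with the empirical distribution of the residuals from $\hat g_t$, both in this expectation and in the definitions of $\sigma$, $\psi$, $a$, and $\rho$.

The variance estimate proposed by Cleveland (1979, Sec. 6.2) is
$$\tilde V(x)=\frac{n^2}{n-\Lambda}\,\frac{\sum_k\hat\psi(e_k)^2}{\{\sum_k\hat\psi'(e_k)\}^2}\,\sum_kr_k(x)^2 .$$
Here $\hat\psi$ is $\psi$ with the estimated scale, and $\Lambda=2\sum_ir_i(x_i)-\sum_{i,k}r_k(x_i)^2$ is the equivalent number of parameters. Let $K=W/\int W$, and let
$$K_\rho=(1-\rho)(K+\rho\,K*K+\rho^2\,K*K*K+\cdots).$$

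**Theorem 3:** Assume (D), (E), (G), and $\omega^2=o(r^{-1/2})$. Either let $t=\infty$, or fix $t$, use the least squares start, and suppose the condition of Theorem 1(c) holds with $m\ge2$ and $\nu^2=o(r^{-1/2})$.

(a) For any sequence of points $x$ in $[0,1]$, $V_t(x)$ is of exact order $1/r$, $\hat V_t(x)/V_t(x)\to1$ in probability, and
$$\frac{\hat g_t(x)-g(x)-\beta_t(x)}{\hat V_t(x)^{1/2}}\to N(0,1)\quad\text{in distribution.}$$

(b) If $f\to0$, and $g$ and $x\in(0,1)$ are fixed, then
$$\beta_t(x)=\frac{1-\rho^{t+1}}{1-\rho}\cdot\frac{35}{486}\,h(x)^2g''(x)+o(f^2).$$
For $t=\infty$, in addition, $V_\infty(x)/\tilde V(x)\to\int K_\rho^2\big/\int K^2<1$ in probability.

(c) For fixed $t$ and any $M$, there is a bounded error distribution satisfying (E) for which $V_t(x)/\tilde V(x)>M$ with probability tending to 1.

*Proof:* By Theorem 1, the numerator in (a) is $\sum_kX_k+o_p(r^{-1/2})$, where the variables $X_k=A_t(x,k)\psi(\epsilon_k)+D_t(x,k)\epsilon_k$ are independent with mean 0. By (4.6), with $\lambda\rho<1$, the coefficients are $O(1/r)$ and have bounded absolute sum. Hence $V_t\le C/r$.

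For fixed $t$, only $O(r)$ of the $X_k$ are nonzero, and $\sum_kEX_k\epsilon_k\ge\rho^tE\epsilon^2$. The Cauchy–Schwarz inequality gives $V_t\ge c/r$. For $t=\infty$, the coefficients sum to $1/E\psi'(\epsilon)$. By (4.6), those farther than $CJf$ from $x$ have absolute sum at most $C(\lambda\rho)^J$. Taking $J$ large and applying the same inequality to the remaining coefficients gives $V_\infty\ge c/r$. Lindeberg's condition holds because the coefficients are $O(1/r)$, $\psi$ is bounded, and $E\epsilon^2<\infty$ when $t$ is finite.

The residuals differ from the errors by $o_p(1)$ uniformly. So the estimates of $\sigma$, $a$, $\rho$, and the required second moments are consistent. By (4.6), $rV_t$ is continuous in these parameters, uniformly in $n$ and $x$. This proves (a). Since $\Lambda=O(n/r)$, the same reasoning gives
$$\tilde V(x)=\{1+o_p(1)\}\,\frac{E\psi(\epsilon)^2}{\{E\psi'(\epsilon)\}^2}\sum_kr_k(x)^2. \tag{6.1}$$

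For (b), note that $\int v^2K=35/243$. By Taylor's theorem and Section 4.2,
$$Rg-g=\tfrac{35}{486}\,h(x)^2g''(x)+o(f^2)$$
uniformly within any distance $O(f)$ of $x$. For fixed $j$, $R^j$ uses only such points and reproduces constants. Summing over $j$, with (4.6) to control the tail, gives the formula for $\beta_t$.

Within the same distance of $x$, the function $r\,r_k(\cdot)$ equals $2K((x_k-\cdot)/h(x))+o(1)$, and its norm is bounded by (4.5). Repeated use of (4.4) gives, for fixed $j$,
$$rR^j(x,k)=2K^{*j}\big((x_k-x)/h(x)\big)+o(1).$$
Using (4.6) again, we obtain
$$rV_\infty(x)\to\frac{2E\psi(\epsilon)^2}{\{E\psi'(\epsilon)\}^2}\int K_\rho^2,\qquad r\sum_kr_k(x)^2\to2\int K^2 .$$
The Fourier transform $\hat K$ is real and is less than 1 away from the origin. The transform of $K_\rho$ is $(1-\rho)\hat K/(1-\rho\hat K)$. Plancherel's identity gives $\int K_\rho^2<\int K^2$, and (b) follows from (6.1).

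For (c), since $\psi$ vanishes beyond $6\sigma$,
$$V_t(x)\ge\rho^{2t}E\big[\epsilon^2;|\epsilon|>6\sigma\big]\sum_kR^{t+1}(x,k)^2 .$$
The last sum is at least $c/r$, where $c$ depends only on $t$ and the design. Take a bounded distribution with some mass beyond $6\sigma$, and move that mass outward symmetrically. This makes $rV_t$ as large as we please without changing $\rho$ or the leading term of (6.1). ∎

Thus the interior equivalent kernel of the converged fit is $K_\rho$. Unlike the kernel of a local M-estimate, it has unbounded support and depends on the error distribution.

## 7. CHOOSING *t* AND *f*

### 7.1 Choosing *t*

Take $\kappa=.97$ in Theorem 1. Under its conditions, $t\ge33\log r$ iterations bring the fit within $C/r$ of $\hat g_\infty$, whatever the error distribution. The next theorem shows that logarithmic growth is necessary for long-tailed errors, and it determines the constant.

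**Theorem 4:** Assume (D), (E), and (G), with $b=O(r^{-1/2})$, and use the least squares start. Suppose that $P(|\epsilon|>y)\sim cy^{-\alpha}$ with $\alpha>1$, that $r=n^{\theta+o(1)}$ with $1/\alpha<\theta<2/\alpha$, and that $t/\log n\to\ell\in[0,\infty)$. Then, in probability,
$$\frac{\log\|\hat g_t-g\|_\infty}{\log n}\to\max\Big\{\frac1\alpha-\theta-\ell\log\frac1\rho,\ -\frac\theta2\Big\}.$$

Every fixed $t$ therefore gives the same exponent as the nonrobust fit. The exponent $-\theta/2$ is reached if and only if
$$\ell\ge\frac{1/\alpha-\theta/2}{\log(1/\rho)} .$$
The second example of Section 1 has $\alpha=2$ and $\theta=4/5$.

*Proof:* Call the first term in the maximum $\Gamma$. The upper bound follows from (5.6) by letting $m\uparrow\alpha$ and $\kappa\downarrow\rho$.

If $\Gamma<-\theta/2$, then $\ell>0$, and (5.6) gives $\|\hat g_t-\hat g_\infty\|_\infty=o_p(r^{-1/2})$. The lower bound then follows from Theorem 3(a) with $t=\infty$.

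Suppose $\Gamma\ge-\theta/2$, and fix a small $\eta>0$. Since $t=O(\log n)$, (4.6) with $\lambda$ near 1 gives $|R^{t+1}(x,k)|\le n^\eta/r$ for large $n$. For each $x$ these coefficients sum to 1, and at most $n^\eta r/2$ of them are nonzero. Hence at least $n^{-\eta}r/2$ of them have absolute value at least $n^{-\eta}/r$. We can choose at least $n^{1-\eta}/r$ points $x$ whose coefficients have disjoint supports. So there is a nonrandom set $\mathcal K$ of at least $n^{1-2\eta}/2$ indices $k$, each with a point $x^{(k)}$ such that
$$|R^{t+1}(x^{(k)},k)|\ge n^{-\eta}/r .$$

Let $T=n^{(1-3\eta)/\alpha}$. With probability tending to 1, some $k\in\mathcal K$ has $|\epsilon_k|>T$. Condition on the first such index $k$ and on all of the other errors. Then $\psi(\epsilon_k)=0$, so the value of $\beta_t+A_t\psi(\epsilon)+D_t\epsilon$ at $x^{(k)}$ is a constant plus $\rho^tR^{t+1}(x^{(k)},k)\epsilon_k$.

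The conditional distribution of $\epsilon_k/T$ converges to a symmetric Pareto distribution, which is continuous. The probability that it assigns to an interval of length $2n^{-\eta}$ therefore tends to 0, uniformly in the position of the interval. Thus, with probability tending to 1, the value at $x^{(k)}$ has magnitude at least
$$\rho^tn^{-2\eta}T/r=n^{\Gamma-(2+3/\alpha)\eta+o(1)} .$$

In the remainder of (2.3), $\omega^2$ has exponent $-\theta$. The exponent of $\kappa^t\nu^2$ can be made arbitrarily close to $\Gamma-(\theta-1/\alpha)$. Both are less than $\Gamma$, so letting $\eta\downarrow0$ completes the proof. ∎

### 7.2 Choosing *f*

The span is ordinarily chosen to balance bias and variance. It also determines whether iteration can remove arbitrary outliers. We now drop the probability model and consider breakdown under replacement of ordinates, in the sense of Donoho and Huber (1983). Giloni and Simonoff (2005) study this question for local least absolute value fits.

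**Theorem 5:** Let $x_i=i$, let the original ordinates satisfy $|y_i|\le Y$, and use the least squares start.

(a) Suppose $4\le r\le(n-1)/2$. For any $M_0$, three ordinates can be replaced so that $\max_i|\hat g_t(x_i)|>M_0$ for every $t\ge0$.

(b) For each $\gamma\in(0,1/2]$ there are positive constants $\eta$, $C$, and $n_0$ with the following property. If $n\ge n_0$, $r\ge(1/2+\gamma)n$, and at most $\eta n$ ordinates are replaced by numbers of magnitude at most $M$, then for all $t$,
$$\max_i|\hat g_t(x_i)|\le C(Y+2^{-t}M).$$

*Proof:* (a) In this part constants and $O(1)$ terms may depend on $n$ and $Y$, but not on $t$ or $M$. We use a classical consequence of the Cauchy–Binet formula, due to Jacobi. The least squares line with weights $v_k$ is the average of the lines through pairs of points, with weights proportional to $v_kv_l(x_k-x_l)^2$. In particular, a fit that uses only unaltered ordinates is $O(1)$ whatever its weights.

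Relabel the abscissas so that they include $-r,\dots,r$, and put $h=\lfloor r/2\rfloor$. For $|j|\le h+1$, the points with $w_k(j)>0$ are those with $|k-j|<h$. The ends $j\pm h(j)$ of the neighborhoods are nondecreasing in $j$. So no fit at $|j|>h$ uses the points $-1,0,1$, and these fits are always $O(1)$.

For $|j|\le h$, the initial fit is $\sum_kc_{k-j}y_k$, where the $c_l$ are proportional to $W(l/h)$ and sum to 1. Set $y_0=M$, and choose $y_{-1}$ and $y_1$ to make the initial residuals at $\pm1$ vanish. These two linear equations have determinant $(1-c_0)^2-c_2^2>0$, and their solution is
$$y_{\pm1}=\vartheta M+O(1),\qquad \vartheta=\frac{c_1}{1-c_0-c_2}\in(0,\tfrac12].$$

Call a fit *trapped* if its residuals at $\pm1$ are 0 and its residuals at all other $|j|\le h$ have magnitude at least $cM-O(1)$. The initial fit is trapped. Indeed, its value at 0 is $(c_0+2c_1\vartheta)M+O(1)$, with $c_0+2c_1\vartheta<1$, and its values at $2\le|j|\le h$ are at least $c_{h-1}\vartheta M-O(1)$.

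Suppose a fit is trapped. At least $n-r+1>n/2+1$ residuals are $O(1)$, so $s_t=O(1)$. For large $M$, therefore, $\delta_{\pm1}=1$ and $\delta_j=0$ at all other $|j|\le h$. The next fits at $-1$, $0$, and $1$ use only the points $\pm1$. The residuals at $\pm1$ remain 0, and the residual at 0 is $(1-\vartheta)M+O(1)$.

For $2\le j\le h$, the next fit uses the point 1, possibly the point $-1$, and possibly some points $k>h$. If it uses the point 1 alone, it equals $y_1$. Otherwise apply Jacobi's formula, and let $\Omega$ be the total weight of the points $k>h$. Each pair containing $1$ or $-1$ gives a line whose value at $j$ is at least $\vartheta M/n-O(1)$, and these pairs have total weight at least $W(1-1/h)\Omega$. The other pairs give $O(1)$ and have total weight at most $n^3\Omega$. So the fit at $j$ is at least $cM-O(1)$, with constants that do not depend on the robustness weights. Negative $j$ are treated in the same way.

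Every fit is therefore trapped, and $\hat g_t(1)=\vartheta M+O(1)$ for all $t$.

(b) At every step at least $n/2$ points have $\delta_k\ge B(1/6)$; for the initial fit take $\delta_k=1$. At least $r-\gamma n/2-2$ points lie within $h(i)-\gamma n/4$ of $i$. Since $h(i)\le n$, at least $\gamma n/2-2$ points satisfy
$$\delta_kw_k(i)\ge B(1/6)\,W(1-\gamma/4).$$
Their abscissas are distinct integers. So the weighted cross-product matrix of the vectors $(1,(k-i)/n)$ has smallest eigenvalue at least $cn$. Every coefficient of every fit is consequently at most $A/n$ in magnitude, where $A$ depends only on $\gamma$.

Take $\eta=\min\{1/4,\,1/(14A)\}$. Let $H_t$ be the largest $|y_k|$ among the points with positive robustness weight in the computation of $\hat g_t$, and let $G_t=\max_i|\hat g_t(x_i)|$. Then $G_t\le AY+A\eta H_t$. At least three-quarters of the ordinates are unaltered, so $s_t\le Y+G_t$. A point with positive weight at the next step has $|y_k|\le G_t+6s_t$. Hence
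$$H_{t+1}\le7G_t+6Y\le(7A+6)Y+H_t/2 .$$
Since $H_0\le Y+M$, the result follows. ∎

The theorem leaves open the borderline span $f=1/2$.
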